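# On the hardness of characterizing class cover catch digraphs by dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Priebe, DeVinney and Marchette raised the problem of characterizing the class cover catch digraphs on $\mathbb R^q$ as a function of $q$. Our main result is that, unless P = NP, no polynomial-time test does this even approximately. For every fixed $Q\ge3$, it is NP-hard to distinguish class cover catch digraphs on Euclidean $\mathbb R^3$ from digraphs with no representation by balls in any normed space of dimension $Q$. For digraphs of order $n$, one may even let $Q$ grow as a small multiple of $\sqrt{\log n}$. We also show that exact recognition in Euclidean $\mathbb R^q$ is complete for the existential theory of the reals for every fixed $q\ge2$. For Euclidean balls of a common radius and every large fixed $q$, it is NP-hard to distinguish dimension at most $q$ from dimension greater than $2^{q/11}$.

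*Keywords:* Class cover catch digraph; Dimension; Hardness of approximation; Sphericity

## 1. Class cover catch digraphs

Let $\mathcal X=\{X_1,\dots,X_n\}$ and $\mathcal Y=\{Y_1,\dots,Y_m\}$ be disjoint nonempty subsets of a normed space, and put $r_i=\min_k\|X_i-Y_k\|$. Thus $B(X_i,r_i)$ is the largest open ball about $X_i$ that avoids $\mathcal Y$.

**Definition.** The *class cover catch digraph* (CCCD) of $\mathcal X,\mathcal Y$ has vertices $1,\dots,n$ and an arc $i\to j$ exactly when $\|X_i-X_j\|<r_i$. Loops are omitted throughout.

Priebe et al. (2001) introduced these digraphs because their dominating sets are the sets of prototypes used by a class cover classifier. They found the distribution of the domination number for uniform data on the line. For higher dimensions they proposed two programs. The first, the study of the domination number, has led to laws of large numbers (Ceyhan et al., 2021). The second, our subject, is to say which digraphs occur in which dimension.

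When the dimension is unrestricted the answer is simple. DeVinney and Priebe (2006) proved that a digraph is a CCCD in some Euclidean space if and only if it has no directed cycle consisting of one-way arcs; see also the sphere digraphs of Maehara (1984). In fixed dimension, the closest results concern undirected graphs. Recognizing unit disk graphs is NP-hard (Breu and Kirkpatrick, 1998). Recognizing unit ball graphs in any fixed dimension $q\ge2$ is complete for $\exists\mathbb R$, the complexity class of the existential theory of the reals (Kang and Müller, 2012; see Schaefer et al., 2024). Section 2 adapts the latter argument to CCCDs.

Such results separate dimension $q$ only from dimension $q+1$. They leave room for an efficient test that accepts every CCCD on $\mathbb R^q$ and accepts only CCCDs on $\mathbb R^{f(q)}$. Theorem 2 excludes this for every function $f$, already at $q=3$, unless P = NP. We know of no earlier unbounded gap of this kind for catch digraphs or ball graphs. The proof encodes an assignment in the relative sizes of the balls, which the digraph constrains but does not reveal.

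## 2. The dimension of a class cover catch digraph

**Definition.** Let $\mathscr E_q$ be the class of digraphs isomorphic to a CCCD on Euclidean $\mathbb R^q$, with $m$ unrestricted. The *dimension* $\dim G$ is the least $q\ge1$ with $G\in\mathscr E_q$.

**Definition.** A *ball representation* of $G$ in a normed space consists of points $x_i$ and arbitrary radii $r_i>0$ such that, for $i\ne j$, we have $i\to j$ exactly when $\|x_i-x_j\|<r_i$. Let $\mathscr N_Q$ be the class of digraphs with a ball representation in some normed space of dimension at most $Q$.

Clearly $\mathscr E_q\subset\mathscr N_Q$ for $q\le Q$. By the theorem of DeVinney and Priebe, every acyclic digraph has finite dimension. We write $|\cdot|$ for the Euclidean norm, and logarithms are to base 2.

**Theorem 1.** *For every fixed $q\ge2$, deciding membership in $\mathscr E_q$ is $\exists\mathbb R$-complete.*

**Proof.** One may always take $m=n$, allowing repetitions in $\mathcal Y$, so the problem is in $\exists\mathbb R$.

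Let $S\subset\{+,-\}^k$ contain both constant vectors. Call $S$ *$q$-realizable* if there are affine functions $f_1,\dots,f_k$ on $\mathbb R^q$ and points $z_\sigma$, $\sigma\in S$, with $\sigma_if_i(z_\sigma)>0$ for all $i$ and $\sigma$. Deciding 2-realizability is $\exists\mathbb R$-hard, since it includes the stretchability of simple pseudoline arrangements (Mnëv, 1988; Shor, 1991; see McDiarmid and Müller, 2013).

The set $S$ is $q$-realizable if and only if $S\times\{+,-\}$ is $(q+1)$-realizable. In one direction add a coordinate, and in the other restrict to the zero set of the last function. So hardness holds for every $q\ge2$.

Following Kang and Müller (2012), we use two balls for each hyperplane. Let $G$ have vertices $\sigma\in S$ and $(i,\varepsilon)$, where $i\le k$ and $\varepsilon=\pm$. Each $\sigma$ has an arc to every other vertex. The vertex $(i,\varepsilon)$ has arcs to the other vertices $(j,\varepsilon)$ and to those $\sigma$ with $\sigma_i=\varepsilon$.

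If $G\in\mathscr E_q$, then the affine functions
$$f_i(x)=\big(|x-X_{i,-}|^2-r_{i,-}^2\big)-\big(|x-X_{i,+}|^2-r_{i,+}^2\big)$$
and the points $X_\sigma$ realize $S$.

Conversely, suppose $S$ is $q$-realizable. Every $f_i$ increases in the direction from $z_{(-,\dots,-)}$ to $z_{(+,\dots,+)}$. After compressing space in that direction, perturbing and normalizing, we may assume $f_i=\langle\omega_i,\cdot\rangle-b_i$, where the $\omega_i$ are distinct unit vectors with $|\omega_i-\omega_j|<1/2$. For small $t>0$ put
$$X_\sigma=tz_\sigma,\qquad X_{i,\varepsilon}=\varepsilon\omega_i,\qquad Y_{i,\varepsilon}=\varepsilon(2-\varepsilon tb_i)\omega_i .$$
Then $r_\sigma=2+O(t)$ and $r_{i,\varepsilon}=1-\varepsilon tb_i$, while
$$|X_\sigma-X_{i,\varepsilon}|=1-\varepsilon t\langle\omega_i,z_\sigma\rangle+O(t^2).$$
Hence the CCCD of these points is $G$. □

## 3. Dimension three and higher dimensions

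A *device* is a digraph with disjoint sets of distinguished vertices, called *inputs* and *outputs*. We use three kinds.

- An *$N$-fan* has an input $g$, outputs $a_1,\dots,a_N$, and arcs $g\to a_i$ for $i\le N$ and $a_i\to a_{i+1}$ for $i<N$.
- A *junction* has two inputs, one output, and an arc from each input to the output.
- A *comb* of length $\ell$ has inputs $s_1,\dots,s_\ell$ (the *spine*), vertices $p_0,\dots,p_\ell$ (the *joints*), and arcs $s_i\to p_{i-1}$ and $s_i\to p_i$. Its outputs are called *teeth*. Each tooth has one arc to a joint, and different teeth use different joints.

A *wire* of length $L$ from an output $u$ to an input $v$ is a path $u\to w_1\to\cdots\to w_L\to v$ on $L$ new vertices.

The first lemma says what these devices force in dimension $Q$. Part (iii) is the usual argument behind the Besicovitch covering theorem (see Füredi and Loeb, 1994).

**Lemma 1.** *Consider a ball representation of an acyclic digraph in a normed space of dimension at most $Q$.*

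(i) *If there is a directed path from $u$ to $v\ne u$, then $r_u>r_v$.*

(ii) *In an induced $N$-fan, $r_{a_N}\le3N^{-1/Q}r_g$.*

(iii) *In an induced comb, at most $5^Q+1$ teeth have radius at least $8\sum_ir_{s_i}$.*

**Proof.** If $u\to v$ then $v\not\to u$, so $r_v\le\|x_u-x_v\|<r_u$. This gives (i).

In a fan, $a_j\not\to a_i$ for $i<j$, so the outputs are at mutual distances at least $r_{a_N}$. The open balls of radius $r_{a_N}/2$ about them are disjoint and lie in $B(x_g,3r_g/2)$. Comparing volumes gives (ii).

For (iii), put $\Delta=2\sum_ir_{s_i}$ and take $p_0$ as the origin. All joints have norm less than $\Delta$, so each tooth $t$ has $\|x_t\|<r_t+\Delta$. Consider only teeth with $r_t\ge4\Delta$. There are no arcs between them, so at most one has norm less than $2\Delta$. Let $t,t'$ be two of the others, with norms $a\ge b\ge2\Delta$ and unit direction vectors $e,e'$. Then
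$$a-\Delta<r_t\le\|x_t-x_{t'}\|\le a-b+b\|e-e'\|,$$
so $\|e-e'\|>1/2$. By volume, there are at most $5^Q$ such unit vectors. □

We now turn to constructions in Euclidean space.

**Definition.** A family of closed balls with centers $x_i$ and radii $r_i>0$ is *tight* for $G$ if $|x_i-x_j|\ge r_i$ for all $i\ne j$, with equality exactly when $i\to j$. A vertex is *exposed* if some point of its sphere lies in none of the other closed balls.

In a tight family, for $j\ne i$ and any unit vector $e$,
$$\langle e,x_j-x_i\rangle\le0\quad\Longrightarrow\quad|x_i+r_ie-x_j|^2\ge r_j^2+r_i^2>r_j^2.\tag{1}$$

**Lemma 2.** *If $G$ has a tight family in $\mathbb R^3$ with every vertex exposed, then $G\in\mathscr E_3$.*

**Proof.** Let the points $x_i+r_ie_i$ witness exposure. Put $X_i=x_i$ and $Y_i=x_i+(r_i+t)e_i$. For small $t>0$, the point of $\mathcal Y$ nearest to $X_i$ is $Y_i$. Also, for $j\ne i$, we have $|x_i-x_j|<r_i+t$ exactly when $|x_i-x_j|=r_i$. □

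We use coordinates $(\xi,\eta,\zeta)$ on $\mathbb R^3$, and draw the devices in the plane $\zeta=0$.

**Definition.** A *plan* of a device is a tight family of disks in the $(\xi,\eta)$-plane, together with a ray for each output $u$. The ray starts on the circle of $u$, points directly away from $x_u$, and is parallel to the $\eta$-axis. Its *corridor* is the set of points of the plane at distance at most $r_u/2$ from it. We require:

(P1) The input disks are centered on the $\xi$-axis, have radii at least 1, and have disjoint interiors.

(P2) No corridor contains a center. The ray of an output meets no other disk and no other corridor.

(P3) For each input $v$, the half-line $\{\xi=\xi_v,\ \eta<-r_v\}$ meets no disk and no corridor.

The plan has *size at most $\Lambda$* if its disks lie within distance $\Lambda$ of the origin.

**Lemma 3.** (i) *For $r\ge1$, an $N$-fan has a plan of size at most $2r$, with input radius $r$ and all output radii greater than $r/(11N)$.*

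(ii) *For $r\ge1$, a junction has a plan of size at most $2r$, with input radii $r$ and output radius $r/2$.*

(iii) *Give the spine and teeth of a comb of length $\ell$ radii in $[1,R]$. Lay the spine disks end to end along the $\xi$-axis from the origin, and put the joints, with radius $1/2$, at their ends. Make each tooth tangent to the axis at its joint, above or below, with its ray pointing away from the axis. Suppose that teeth on the same side have disjoint projections on the axis, and that each lower tooth is smaller than every spine disk. Then this is a plan of size at most $4\ell R$.*

**Proof.** (i) Put $h=r/(10N)$ and choose $h>h_1>\dots>h_N>10h/11$. Center $g$ at the origin and $a_1$ at the top of its circle. Put $a_{i+1}$ on that circle, clockwise from $a_i$ and at distance $h_i$ from it. Give $a_i$ radius $h_i$ and an upward ray.

All outputs lie within angle $0.11$ of the top. Consecutive ones therefore differ by more than $0.9h$ in $\xi$ and by less than $0.11h$ in $\eta$, and nonconsecutive ones differ by more than $1.8h$ in $\xi$. Tightness follows. The ray of $a_i$ is at distance at least $(0.9^2+0.79^2)^{1/2}h>h$ from the center of any other output, and it misses the disk of $g$. The corridors have half-width less than $h/2$. This gives (P2), and (P1) and (P3) are immediate.

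(ii) Center the inputs at $(\pm r,0)$ and the output at the origin, with an upward ray.

(iii) A tooth meets the axis only at its own joint, and the vertical line through a joint meets the spine disks only at that joint. The disk and corridor of a tooth lie on its own side of the axis, within the vertical strip spanned by the disk. These facts and the first hypothesis give tightness and (P2). By the second hypothesis, the strip of a lower tooth contains no spine center, which gives (P3). Condition (P1) and the size bound are immediate. □

The next lemma provides a single wire length that works for all choices of plans of bounded size. This is what keeps the radii hidden.

**Lemma 4.** *Let $\Lambda,W$ be positive integers and $L=10^6\Lambda^3W$. Let $G$ consist of at most $W$ disjoint devices and at most $W$ wires of length $L$. Suppose that each wire joins two different devices, and that no input or output is used twice. If the devices have plans of size at most $\Lambda$ with $r_u\ge3r_v$ for every wire from $u$ to $v$, then $G\in\mathscr E_3$.*

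**Proof.** Translate the $i$th plan by $10^4\Lambda^2i$ along the $\xi$-axis, and replace its disks by balls. Conditions (P1)–(P3) then hold for all the plans together.

*Placing the wires.* Take a wire from $u$ to $v$, and let $\varepsilon=\pm1$ be the direction of the ray of $u$. For a height $H$ to be chosen, follow the polygonal path from the start of this ray through
$$(\xi_u,\varepsilon H,0),\quad(\xi_u,\varepsilon H,H),\quad(\xi_v,\varepsilon H,H),\quad(\xi_v,0,H)$$
to $x_v=(\xi_v,0,0)$. Call its segments $S_1,\dots,S_5$ and their lengths $d_1,\dots,d_5$. Then
$$|d_1-H|\le\Lambda,\qquad d_2=d_4=d_5=H,\qquad 10^4\Lambda^2-2\Lambda\le d_3\le10^4\Lambda^2W .$$

Put $\lambda_k=r_v+(6-k)/24$, so that $1<\lambda_k<2\Lambda$. The function $T(H)=\sum_kd_k/\lambda_k$ is affine with slope in $(0,4)$. It equals $L$ at some $H^*\ge2\cdot10^5\Lambda^3W$. Treating the wires in turn, choose $H\in[H^*,H^*+20\Lambda W]$ to differ by at least $10\Lambda$ from all heights already chosen.

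For $k\le4$ let $j_k$ be an integer nearest to $d_k/\lambda_k$, and put $j_5=L-j_1-\dots-j_4$. Then $j_k\ge4000\Lambda$ for $k\le4$, while $|j_5-d_5/\lambda_5|\le82\Lambda W$ and $j_5\ge9\cdot10^4\Lambda^2W$. Hence, for every $k$,
$$|d_k/j_k-\lambda_k|=\lambda_k\,|d_k/\lambda_k-j_k|/j_k<1/100 .$$
Divide $S_k$ into $j_k$ equal steps, and slide the interior division points slightly so that the steps strictly decrease. The whole path now has $L$ strictly decreasing steps, all of length in $(r_v,r_v+1/4)$. Put $w_i$ at the start of the $i$th step, with the length of that step as its radius. These radii are less than $r_u/2\le\Lambda/2$.

*Separation.* Call the wire vertices on $S_1\cup S_2$ *front* vertices, and those on $S_4\cup S_5$ *back* vertices. Projections are onto the plane $\zeta=0$. We have four facts.

(a) A front vertex projects into the ray of its wire, and its ball projects into the corridor.

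(b) A back vertex lies in the plane $\xi=\xi_v$. By (P1), this plane misses the back balls of all other wires.

(c) A back ball misses the plane $\zeta=0$, except that the ball of $w_L$ touches it at $x_v$. A wire vertex on $S_5$ has $\zeta>r_v$ and projects to $x_v$, which lies in no corridor and in the interior of no other disk.

(d) The segments $S_2,S_3,S_4$ lie on the surface $\max(|\eta|,|\zeta|)=H$. They are at distance at least $10\Lambda$ from all devices and all other wires, except that $S_2$ may approach another first segment and $S_4$ may approach another last segment.

*Tightness.* Within a wire, consecutive points behave as required because the steps decrease. Nonconsecutive points are more than $\sqrt2\,r_v>r_v+1/4$ apart, since all turns are right angles and nonadjacent segments are far apart.

By (a) and (P2), no center lies in another's ball for a pair consisting of a front vertex and either a device vertex or a front vertex of another wire. The one exception is the required one: $w_1$ lies on the sphere of $u$. Fact (b) handles back vertices of different wires. Fact (c) handles a vertex on $S_5$ paired with a device vertex or with a vertex on a first segment. All remaining pairs are covered by (d). So the family is tight for $G$.

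*Exposure.* For each vertex $i$ we give a unit vector $e$ such that $x_i+r_ie$ lies in no other ball. Balls that are distant by (d), and distant parts of the same wire, can be ignored.

- If $x_i$ has $\zeta=0$, take $e=(0,0,-1)$. All centers have $\zeta\ge0$, so (1) applies.
- On the rest of $S_2$, take $e=(0,\varepsilon,0)$. The same wire is handled by (1). The point $x_i+r_ie$ projects into the ray, so it misses the front balls of other wires.
- On the rest of $S_3\cup S_4$, take $e=(0,0,1)$ and use (1) and (b).
- On the rest of $S_5$ with $\zeta\ge H/2$, take $e=(0,-\varepsilon,0)$ and use (1) and (b).
- On $S_5$ with $0<\zeta<H/2$, take $e=(0,-1,0)$. Again (1) and (b) handle the nearby back balls. The point $x_i+r_ie$ projects into the half-line of (P3), so it misses all device balls and all front balls.

Lemma 2 completes the proof. □

### 3.1. Main result

We use the low-error PCP theorem of Dinur et al. (2011), in the case of $O(\sqrt{\log M})$ bits per query. It provides constants $D,\alpha,\beta>0$ and a polynomial-time map from Boolean formulas of length $M$ to systems of constraints, with the following properties.

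- The variables range over an alphabet $\Sigma$ with $|\Sigma|\le2^{\beta\sqrt{\log M}}$, and each constraint involves at most $D$ variables.
- If the formula is satisfiable, some assignment satisfies all the constraints.
- Otherwise, no assignment satisfies more than a fraction $2^{-\alpha\sqrt{\log M}}$ of them.

The last step of the proof below, choosing values at random from short lists, is standard (see Dinur and Safra, 2004).

**Theorem 2.** *For every fixed $Q\ge3$, given an acyclic digraph $G$, it is NP-hard to distinguish between*
$$G\in\mathscr E_3\qquad\text{and}\qquad G\notin\mathscr N_Q .$$
*There is a constant $c>0$ such that the same holds with $Q=\max(3,\lfloor c\sqrt{\log n}\rfloor)$, where $n$ is the order of $G$.*

**Proof.** Take the constraint system for a formula of length $M$, and put
$$Q=\Big\lfloor\frac{\alpha\sqrt{\log M}}{3D}\Big\rfloor,\qquad C=5^Q+1 .$$
By padding the formula we may assume that $Q$ exceeds any given constant. We construct $G$ in time polynomial in $M$, so that $\log n=O(\log M)$, and both assertions follow.

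Call an assignment to the variables of a constraint that satisfies it a *local solution*. We may assume that every constraint has one.

*Construction.* We start with the following devices.

- For each variable $y$, take a comb of length $|\Sigma|$ with one tooth $t_{y,b}$ for each $b\in\Sigma$. Call it a *selector*.
- For each constraint, take a comb whose spine consists of $C+1$ consecutive blocks. Each block has one vertex for every local solution, and there is a tooth at the last joint of each block. Call this comb a *checker*.
- Let $\ell$ be the largest length of these combs, and put $N=(192\ell^2)^Q$. Take one $N$-fan, the *main fan*, with input $g$ and last output $a_N$.

Next we list pairs $(u,v)$ of an output and an input, called *demands*:

1. $(t_{y,b},s)$, for each checker spine vertex $s$ whose local solution gives $y$ the value $b$;
2. $(t,g)$, for each checker tooth $t$;
3. $(a_N,s)$, for each selector spine vertex $s$.

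Let $K$ be the number of demands. Wire each output that occurs in $d\ge1$ demands to the input of a new $d$-fan. For each input that occurs in $d\ge2$ demands, wire $d-1$ new junctions into a binary tree of depth $\lceil\log d\rceil$, and wire the output of its root to that input. This tree has $d$ free inputs. If $d=1$, the input itself serves as the free input. Finally, for each demand $(u,v)$, wire an unused output of the fan of $u$ to an unused free input of $v$. Thus every demand is joined by a directed path.

Let $W$ be the total number of devices and wires. Put
$$\Gamma=600K^4,\qquad\tau=22N\Gamma^3,\qquad R=2\Gamma\tau,\qquad\Lambda=4\ell R,$$
and give every wire length $L=10^6\Lambda^3W$. This defines $G$.

Since $\ell\le(C+1)|\Sigma|^D=2^{O(\sqrt{\log M})}$, we have $N=M^{O(1)}$. All the other parameters are then polynomial in $M$. The digraph is acyclic: teeth have no incoming arcs, spines lead only to joints, joints have no outgoing arcs, and the main fan leads only towards selector spines.

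*The satisfiable case.* Fix a satisfying assignment. Call a selector tooth or a checker spine vertex *true* if it agrees with this assignment, and *false* otherwise. Assign radii as follows.

| Vertex | Radius |
|---|---|
| false checker spine vertex | $1$ |
| false selector tooth | $\Gamma$ |
| selector spine vertex | $2\Gamma$ |
| input $g$ of the main fan | $22N\Gamma^2$ |
| checker tooth | $\tau$ |
| true checker spine vertex | $2\tau$ |
| true selector tooth | $2\Gamma\tau$ |

In a selector, put the one true tooth above the axis and the false teeth below. Consecutive joints are $4\Gamma$ apart, so Lemma 3(iii) applies. In a checker, put all teeth above the axis. Every block contains a true vertex, so the joints carrying teeth are at least $4\tau$ apart, and Lemma 3(iii) applies again. Lemma 3(i) gives a plan of the main fan with $r_{a_N}>2\Gamma^2$.

Every demand $(u,v)$ now satisfies $r_u\ge\Gamma r_v$. For demands of the first kind, this uses the fact that a true spine vertex is paired only with true teeth.

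Give both inputs of each junction six times the radius of the input it feeds. Its output then has three times that radius, and each free input of $v$ has radius at most $6^{\lceil\log K\rceil}r_v\le6K^3r_v$. Give the fan of $u$ the input radius $r_u/3$. For each demand $(u,v)$, its outputs have radii greater than $r_u/(33K)\ge18K^3r_v$.

So the radii drop by a factor of at least 3 across every wire, and all plans have size at most $\Lambda$. By Lemma 4, $G\in\mathscr E_3$.

*The unsatisfiable case.* Suppose that $G$ has a ball representation in a normed space of dimension at most $Q$. By Lemma 1(i), $r_u>r_v$ for every demand. Put
$$\theta=\frac{r_g}{8\ell},\qquad A_y=\{b\in\Sigma:\ r_{t_{y,b}}>\theta\}.$$
By the demands of the third kind and Lemma 1(ii), the spine of each selector satisfies
$$8\sum_ir_{s_i}<8\ell\,r_{a_N}\le24\ell N^{-1/Q}r_g=\theta .$$
Lemma 1(iii) therefore gives $|A_y|\le C$ for every $y$.

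A checker has $C+1$ teeth, all of radius greater than $r_g$. By Lemma 1(iii), its spine satisfies $8\sum_ir_{s_i}>r_g$. Hence some spine vertex has radius greater than $\theta$. By the demands of the first kind, its local solution gives each of its variables $y$ a value in $A_y$.

Now choose the value of each $y$ independently and uniformly from $A_y$, or arbitrarily if $A_y$ is empty. Every constraint is satisfied with probability at least
$$C^{-D}>8^{-QD}\ge2^{-\alpha\sqrt{\log M}} .$$
This is impossible for an unsatisfiable formula, so $G\notin\mathscr N_Q$. □

**Corollary 1.** *Fix $Q\ge3$, and let $\mathscr K$ be any class of digraphs with $\mathscr E_3\subset\mathscr K\subset\mathscr N_Q$.*

(i) *Membership in $\mathscr K$ is NP-hard.*

(ii) *Unless NP = coNP, $\mathscr K$ cannot be defined by forbidding a polynomial-time recognizable family of induced subdigraphs.*

(iii) *Unless P = NP, there is no function $f$ for which a polynomial-time algorithm returns a number between $\dim G$ and $f(\dim G)$ for every $G$ of finite dimension.*

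**Proof.** Part (i) is immediate from Theorem 2. A class defined as in (ii) belongs to coNP. For (iii), apply Theorem 2 with $Q\ge\max(3,f(1),f(2),f(3))$, recalling that acyclic digraphs have finite dimension. □

### 3.2. An exponential gap for homogeneous covers

In a *homogeneous* class cover all balls have the same radius, and the catch digraph becomes an undirected graph. The *sphericity* $\operatorname{sph}F$ of a graph $F$ is the least $q$ for which its vertices can be placed in Euclidean $\mathbb R^q$ so that adjacency means distance less than 1.

Here there are no radii to hide, and we hide a coloring instead. We use arc colorings of digraphs (Harner and Entringer, 1972), which Chawin and Haviv (2023) used to obtain an exponential gap for orthogonality dimension.

Let $J$ be a graph without isolated vertices, with chromatic number $\chi(J)$. The vertices of $F(J)$ are the ordered pairs $(u,v)$ for which $uv$ is an edge of $J$, together with a vertex $o$ adjacent to all the others. Two distinct pairs $(u,v)$ and $(u',v')$ are adjacent unless $v=u'$ or $v'=u$.

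**Lemma 5.** (i) *If $k\ge2$ and $\chi(J)\le\binom{k}{\lfloor k/2\rfloor}$, then $\operatorname{sph}F(J)\le10k$.*

(ii) *If $\operatorname{sph}F(J)\le Q$, then $\chi(J)\le(13\sqrt{Q+1})^{Q+1}$.*

**Proof.** (i) Color $J$ properly by $\lfloor k/2\rfloor$-subsets $I_v$ of $\{1,\dots,k\}$, and give $(u,v)$ a color in $I_u\setminus I_v$. Nonadjacent pairs receive different colors.

Identify the vertices of $J$ with distinct real numbers, and put
$$P\big((u,v),(u',v')\big)=(v-u')^2(u-v')^2 .$$
This is positive on adjacent pairs and zero on nonadjacent ones. It is a symmetric bilinear form in the nine monomials $u^iv^j$, $0\le i,j\le2$. So there are maps $\phi,\psi$ into $\mathbb R^9$ with
$$P(p,p')=\langle\phi(p),\phi(p')\rangle-\langle\psi(p),\psi(p')\rangle .$$

Let $e_1,\dots,e_k$ be orthonormal in $\mathbb R^k$. Let $b_1,\dots,b_k\in\mathbb R^{k-1}$ be the vertices of a regular simplex with $\langle b_i,b_j\rangle=-1$ for $i\ne j$. For a pair $p$ of color $i$ and small $t>0$, put
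$$x_p=\big(\gamma_pe_i,\ t\phi(p),\ t\,b_i\otimes\psi(p)\big)\in\mathbb R^{10k},$$
with $\gamma_p>0$ chosen so that $|x_p|^2=1/2$. Put $x_o=0$. Pairs of the same color are at distance $O(t)$, and pairs of different colors satisfy $|x_p-x_{p'}|^2=1-2t^2P(p,p')$. This represents $F(J)$.

(ii) Take $x_o=0$, so that all points lie in the unit ball. For a vertex $v$ of $J$, let $U_v$ consist of the points $x_{(u,v)}$ and $V_v$ of the points $x_{(v,w)}$. Distances within each set are less than 1, and distances between the two sets are at least 1.

By Carathéodory's theorem, points of the two convex hulls can be written as $a=\sum\lambda_ia_i$ and $b=\sum\mu_jb_j$ with at most $Q+1$ terms each. Then
$$|a-b|^2=\sum_{i,j}\lambda_i\mu_j|a_i-b_j|^2-\tfrac12\sum_{i,j}\lambda_i\lambda_j|a_i-a_j|^2-\tfrac12\sum_{i,j}\mu_i\mu_j|b_i-b_j|^2\ \ge\ \tfrac12\Big(\sum_i\lambda_i^2+\sum_j\mu_j^2\Big)\ge\delta^2,$$
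where $\delta=(Q+1)^{-1/2}$. Hence there are a unit vector $\omega_v$ and a number $\beta_v\in[-1,1]$ such that $\langle\omega_v,\cdot\rangle-\beta_v$ is at least $\delta/2$ on $U_v$ and at most $-\delta/2$ on $V_v$.

If $uv$ is an edge of $J$, then $x_{(u,v)}\in V_u\cap U_v$, and so
$$|\omega_u-\omega_v|+|\beta_u-\beta_v|\ge\delta .$$
In the norm $|\omega|+|\beta|$ on $\mathbb R^{Q+1}$, the ball of radius 2 can be covered by at most $(1+12/\delta)^{Q+1}$ balls of radius $\delta/3$. Coloring $v$ by a ball that contains $(\omega_v,\beta_v)$ gives a proper coloring of $J$. □

**Theorem 3.** *For every sufficiently large fixed $q$, it is NP-hard to distinguish $\operatorname{sph}F\le q$ from $\operatorname{sph}F>2^{q/11}$. In particular, sphericity is NP-hard to approximate within any constant factor.*

**Proof.** Krokhin et al. (2023) proved that, for every fixed $h\ge4$, it is NP-hard to distinguish $\chi(J)\le h$ from $\chi(J)\ge\binom h{\lfloor h/2\rfloor}$. Take $k=\lfloor q/10\rfloor$ and $h=\binom k{\lfloor k/2\rfloor}\ge2^k/(k+1)$, and discard any isolated vertices of $J$.

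In the first case, $\operatorname{sph}F(J)\le q$ by Lemma 5(i). In the second, $\log\chi(J)\ge h-\log(h+1)$. If $\operatorname{sph}F(J)\le2^{q/11}$, then Lemma 5(ii) gives $\log\chi(J)=O(q\,2^{q/11})$, a contradiction for large $q$. □

## 4. Discussion

The lower bound in Theorem 2 uses only the triangle inequality, homogeneity and volume. Neither an inner product nor the class $\mathcal Y$ plays any part in it. The theorem therefore also applies to Maehara's sphere digraphs, and it is unaffected if the norm may be fitted to the data.

The theorem also has a consequence for ordinal embedding. A ball representation exists exactly when there are points with $\|x_i-x_j\|<\|x_i-x_k\|$ whenever $j$ is in the closed out-neighborhood of $i$ and $k$ is not. Hence it is NP-hard to distinguish systems of such comparisons that can be satisfied in Euclidean $\mathbb R^3$ from systems that cannot be satisfied in any normed space of a given fixed dimension.

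The third dimension is used to carry the wires past one another. We have not proved Theorem 2 with $\mathscr E_2$ in place of $\mathscr E_3$; in the plane, Theorem 1 gives the hardness of exact recognition only. The bound $\sqrt{\log n}$ comes from the main fan, which has $2^{\Theta(Q^2)}$ vertices. We do not know whether the Euclidean dimension is hard to approximate within a power of $n$.

Finally, all of these results concern the worst case. They do not prevent the estimation of $q$ from a random CCCD drawn from a regular distribution. They do show that, unless P = NP, an efficient estimator with any bounded-error guarantee must rely on assumptions about the data.
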